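\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\si{\sigma}
\def\ka{\kappa}
\def\ze{\zeta}
\def\Si{\Sigma}
\def\beh{{\widehat\beta}}
\def\phih{{\widehat\phi}}
\def\muh{{\widehat\mu}}
\def\mut{{\widetilde\mu}}
\def\lah{{\widehat\lambda}}
\def\xih{{\widehat\xi}}
\def\gh{{\widehat g}}
\def\Pc{{\mathcal P}}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\med{{\rm med}}
\def\MSE{{\rm MSE}}
\def\Reg{{\rm Reg}}
\def\RN{R_{2i}^{\rm N}}
\def\muE{\muh_i^{\rm E}}
\def\muM{\muh_i^{\rm M}}

\title{The Second-Order Price of Non-normality in\\ Heteroscedastic Nested Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
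\maketitle

\begin{abstract}
Without normality, the mean squared error of the empirical best linear unbiased predictor has second-order terms that depend on kurtosis.
This article asks how far they can be reduced by an arbitrary predictor.
We consider the nested error regression model with $m$ areas of bounded size, a regular fixed design, and a smooth identifiable variance function with parameters in a compact set.
The standardized random effects follow one unknown law and the standardized errors another, with $r$-th moments bounded for some $r>2$.
For an area with at least two observations, we construct a predictor whose mean squared error is at most the efficient normal-theory value plus $o(m^{-1})$, uniformly over these laws, and no predictor has a smaller uniform bound.
For an area with one observation, every predictor has worst-case excess risk over the best linear unbiased predictor of order at least $m^{-\min(1,r-2)}$, once the moment bound exceeds a constant.
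This order is attained if a positive fraction of the areas have two or more units, one of which shares the variance covariate of the target.
In such designs three moments are necessary and sufficient for the order $m^{-1}$.

\ \\
{\it keywords and phrases}:
empirical best linear unbiased predictor;
heavy tails;
minimax lower bound;
nested error regression;
small area estimation;
variance function
\end{abstract}

\section{Introduction}

Small area estimation uses linear mixed models to let an area with few observations profit from the data of all the others.
For unit-level data, the usual model is the nested error regression model of Battese, Harter and Fuller (1988), and the usual predictor is the empirical best linear unbiased predictor (EBLUP).
Reviews are given by Rao and Molina (2015) and Rao and Rao (2026).

Sugasawa and Kubokawa (2017) studied the heteroscedastic model
$$
y_{kj}=x_{kj}'\be+v_k+\ep_{kj},\qquad {\rm Var}(v_k)=\tau^2,\qquad {\rm Var}(\ep_{kj})=\si^2(z_{kj}'\ga),
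$$
for units $j=1,\ldots,n_k$ in areas $k=1,\ldots,m$, with unspecified distributions.
Assuming more than eight moments, they expanded the mean squared error (MSE) of their EBLUP for area $i$ as
\begin{equation}\label{SK}
R_{1i}+R_{2i}+2R_{31i}+o(m^{-1}).
\end{equation}
Here $R_{1i}$ is the MSE of the best linear unbiased predictor (BLUP) with known parameters.
The next two terms are $O(m^{-1})$ and involve the kurtoses $\ka_v$ and $\ka_\ep$ of the random effects and the errors.
For instance, the coefficient of $\ka_v$ in their formulas is a positive multiple of $\sum_kn_k^2-2n_i\sum_kn_k$.
Thus, for a small area in an unbalanced design, the second-order term is unbounded as the tails get heavier.

Under normality, expansions of this type are due to Prasad and Rao (1990), Datta and Lahiri (2000) and Das, Jiang and Rao (2004).
Non-normal versions were given by Lahiri and Rao (1995), Hall and Maiti (2006) and Chen, Lahiri and Rao (2024).
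These papers evaluate a given EBLUP, and they do not say whether the dependence on kurtosis belongs to the predictor or to the problem.
With known parameters, the BLUP is minimax and the normal law is least favorable; see Theorem 1 of Malinovsky and Rinott (2010), who attribute this to Schwarz.
Bonhomme and Weidner (2022) proved a related robustness property under local departures from normality, and Sinha and Rao (2009) proposed a predictor that resists outliers.

A close line of work concerns regression with heavy tails.
Forster and Warmuth (2002) and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021) showed that nonlinear rules can compete with the best linear rule at the parametric rate, without assumptions on the covariates.
Their bounds require a bounded conditional second moment of the response.
In our problem the response is $v_i$ and the covariates are the observations of area $i$, and that condition fails even under normality.

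The purpose of this paper is to find how small the excess of the MSE over $R_{1i}$ can be made, uniformly over laws whose standardized $r$-th moments are at most $M$, where $r>2$.
Under the regularity conditions of Section \ref{sec:model}, which include a common shape for the errors, the answer depends on the sample size of the target area.

If $n_i\ge2$, non-normality costs nothing to second order.
One predictor, which uses neither $r$ nor $M$, has MSE at most $R_{1i}+\RN+o(m^{-1})$ over the whole class, where $\RN$ is the second-order term of the efficient EBLUP under normality.
This bound is sharp, including its constant.
It holds even when the kurtoses in (\ref{SK}) are infinite.

If $n_i=1$ and $M$ exceeds a constant, the worst-case excess of every predictor is of order at least $\min(1,M^2m^{2-r})$ for $r\le3$, and at least $\min(1,M^{2/(r-2)}/m)$ for $r\ge3$.
Both orders are attained when the variance covariate of the target recurs in a positive fraction of the areas, each having at least two units.
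Then three moments are exactly what the order $m^{-1}$ requires.
This is less than one would expect, because estimating $\tau^2$ with mean squared error $O(m^{-1})$ requires four.
To our knowledge, neither the uniform constant nor this threshold has been obtained before.

Section \ref{sec:model} gives the model and the risk criterion.
Areas with $n_i\ge2$ are treated in Section \ref{sec:two}, and areas with $n_i=1$ in Section \ref{sec:one}.
Section \ref{sec:conc} discusses what remains open, and the proofs are collected in the Appendix.

\section{Model and Risk Criterion}\label{sec:model}

\subsection{Model settings}

We write the model as
$$
y_{kj}=x_{kj}'\be+v_k+\ep_{kj},\qquad v_k=\tau\ze_{k0},\qquad \ep_{kj}=\si_{kj}\ze_{kj},\qquad \si_{kj}^2=\si^2(z_{kj}'\ga),
$$
where $x_{kj}\in\mathbb R^p$ and $z_{kj}\in\mathbb R^q$ are fixed and the function $\si^2(\cdot)$ is known.
All the $\ze$'s are independent, with $\ze_{k0}\sim F$ and $\ze_{kj}\sim G$ for $j\ge1$.
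The unknown laws $F$ and $G$ have mean zero and variance one.
In vector form,
$$
\xi_k\equiv y_k-X_k\be=\sum_{j=0}^{n_k}a_{kj}\ze_{kj},\qquad
\Si_k(\phi)\equiv{\rm Var}(y_k)=\tau^2 1_{n_k}1_{n_k}'+\diag(\si_{k1}^2,\ldots,\si_{kn_k}^2),
$$
where $\phi=(\ga',\tau^2)'$, $a_{k0}=\tau1_{n_k}$, and $a_{kj}$ is $\si_{kj}$ times the $j$-th unit vector.
We fix an area $i$ and predict $\mu_i=c_i'\be+v_i$ for a given vector $c_i$.

Let $\Phi\subset\mathbb R^{q+1}$ be a known compact box, and let $\Phi_0$ be a compact box with nonempty interior that lies in the interior of $\Phi$.
Denote by $\Pc(r,M)$ the set of models with
$$
\be\in\mathbb R^p,\qquad \phi\in\Phi_0,\qquad \int|x|^rdF\le M,\qquad\int|x|^rdG\le M .
$$
The following conditions are imposed as $m\to\infty$.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] The dimensions $p$ and $q$ are fixed, and $n_k$, $x_{kj}$ and $z_{kj}$ are uniformly bounded.
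\item[(A2)] The function $\si^2(\cdot)$ is infinitely differentiable. On $\Phi$, the variances $\tau^2$ and $\si_{kj}^2$ are uniformly bounded away from zero.
\item[(A3)] For some $c>0$ and all large $m$, the smallest eigenvalue of $m^{-1}\sum_{k\ne i}X_k'X_k$ is at least $c$, and
$$
m^{-1}\sum_{k\ne i}\|\Si_k(\phi)-\Si_k(\phi^*)\|^2\ge c|\phi-\phi^*|^2\qquad\text{for all }\phi,\phi^*\in\Phi .
$$
\end{itemize}

The last inequality expresses identifiability.
For the log-linear variance function, it holds if the smallest eigenvalue of $m^{-1}\sum_{k:n_k\ge2}\sum_jz_{kj}z_{kj}'$ stays away from zero.
Compared with Sugasawa and Kubokawa (2017), we need far fewer moments and allow a growing number of areas with $n_k=1$.
On the other hand, we assume a compact parameter set and more smoothness.
We also assume common standardized laws, where their formulas use only common kurtoses.

\subsection{Regret and the normal-theory term}

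Put $\eta_i=1+\tau^2\sum_j\si_{ij}^{-2}$, and let $\la_i=\la_i(\phi)$ have components $\la_{ij}=\tau^2\si_{ij}^{-2}\eta_i^{-1}$.
The BLUP is $\mut_i=c_i'\be+\la_i'\xi_i$, and its error is
\begin{equation}\label{w}
w_i=\mut_i-\mu_i=-\tau\eta_i^{-1}\ze_{i0}+\tau^2\eta_i^{-1}\sum_{j=1}^{n_i}\si_{ij}^{-1}\ze_{ij}.
\end{equation}
For all $F$ and $G$, we have $E[w_i\xi_i]=0$ and $E[w_i^2]=R_{1i}(\phi)=\tau^2\eta_i^{-1}$.
A predictor $\muh$ is any measurable function of all the data.
Its regret under a model $P$ is
$$
\Reg(\muh,P)=\MSE(\muh)-R_{1i}(\phi),\qquad \MSE(\muh)=E_P[(\muh-\mu_i)^2].
$$
The regret of a nonlinear predictor can be negative.

Under normality, the Fisher information in the areas other than $i$ has the two diagonal blocks
$$
I_\be=\sum_{k\ne i}X_k'\Si_k^{-1}X_k,\qquad
(I_\phi)_{st}=\frac12\sum_{k\ne i}\tr\big(\Si_k^{-1}\Si_{k(s)}\Si_k^{-1}\Si_{k(t)}\big),
$$
where $\Si_{k(s)}=\partial\Si_k/\partial\phi_s$.
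By Assumption (A), their eigenvalues are of exact order $m$, uniformly on $\Phi$.
With $d_i=c_i-X_i'\la_i$, $\Lambda_i=\partial\la_i/\partial\phi'$ and $A_i=\Lambda_i'\Si_i\Lambda_i$, define
$$
\RN(\phi)=d_i'I_\be^{-1}d_i+\tr(A_iI_\phi^{-1}).
$$
This is the familiar second-order term of the likelihood-based EBLUP under normality (Datta and Lahiri, 2000).
Adding area $i$ to the information would change it by only $O(m^{-2})$.

\section{Areas with at Least Two Observations}\label{sec:two}

\subsection{Lower bound}

We first record that $\RN$ cannot be reduced on any open set of normal models.
The proof is the usual van Trees argument (Gill and Levit, 1995).

\begin{thm}\label{thm:normal}
Suppose that Assumption {\rm (A)} holds and $n_i\ge1$.
Let $\mathcal O$ be a nonempty open subset of $\mathbb R^p\times\Phi_0$.
For every sequence of predictors,
$$
\liminf_{m\to\infty}\ \sup_{(\be,\phi)\in\mathcal O,\ F=G=N(0,1)}m\big\{\Reg(\muh,P)-\RN(\phi)\big\}\ge0 .
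$$
\end{thm}

The rest of this section shows that, when $n_i\ge2$, this bound is attained over all of $\Pc(r,M)$.

\subsection{Estimation}

Let $L=\log m$ and $b=(m/\log L)^{1/2}$, and let $T(x)=x\min(1,b/|x|)$ be the projection onto the ball of radius $b$.
Let $\bar\be$ be the ordinary least squares estimator from the areas $k\ne i$, and put $S_k=T(y_k-X_k\bar\be)T(y_k-X_k\bar\be)'$.
We define $\phih$ as a measurable minimizer over $\Phi$ of
\begin{equation}\label{crit}
\frac1{2m}\sum_{k\ne i}\Big[\log\det\Si_k(\phi)+\tr\{\Si_k(\phi)^{-1}S_k\}\Big].
\end{equation}
Let $\beh$ be the generalized least squares estimator from the areas $k\ne i$ with weights $\Si_k(\phih)^{-1}$.
The resulting EBLUP is
$$
\muE=c_i'\beh+\la_i(\phih)'\xih_i,\qquad \xih_i=y_i-X_i\beh .
$$

Up to centering and truncation, area $k$ contributes $\psi_k(\xi_k)$ to the linear approximation of $\phih-\phi$, where
$$
\psi_k(x)=\tfrac12I_\phi^{-1}\big(x'\Si_k^{-1}\Si_{k(s)}\Si_k^{-1}x\big)_{s=1,\ldots,q+1}.
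$$
For light-tailed laws, non-normality therefore adds $m^{-1}\{\alpha_v(\ka_v-3)+\alpha_\ep(\ka_\ep-3)\}$ to the MSE of $\muE$, where
$$
\alpha_v(\phi)=m\sum_{k\ne i}\psi_k(a_{k0})'A_i\psi_k(a_{k0}),\qquad
\alpha_\ep(\phi)=m\sum_{k\ne i}\sum_{j=1}^{n_k}\psi_k(a_{kj})'A_i\psi_k(a_{kj}).
$$
Lemma \ref{lem:eblup} in the Appendix gives the precise statement, which also covers heavy tails.
Both $\alpha_v$ and $\alpha_\ep$ are bounded and Lipschitz on $\Phi$, uniformly in $m$.

\subsection{A predictor attaining the bound}

We modify $\muE$ in two ways.
The first modification comes from the fourth-moment identity that Sugasawa and Kubokawa (2017) used to calculate their cross term $R_{31i}$.
When the kurtoses are finite, that identity gives
$$
E[w_i\xi_{i1}^2\xi_{i2}]=-\tau^4\eta_i^{-1}(\ka_v-3),\qquad
E[w_i\xi_{i1}(\xi_{i1}-\xi_{i2})^2]=\tau^2\si_{i1}^2\eta_i^{-1}(\ka_\ep-3).
$$
Hence the cubic polynomial
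$$
K(s_1,s_2;\phi)=\frac{\eta_i}2\left\{\frac{\alpha_v}{\tau^4}s_1^2s_2-\frac{\alpha_\ep}{\tau^2\si_{i1}^2}s_1(s_1-s_2)^2\right\}
$$
satisfies $2E[w_iK(\xi_{i1},\xi_{i2};\phi)]=-\alpha_v(\ka_v-3)-\alpha_\ep(\ka_\ep-3)$.
Adding $K/m$ to the predictor creates a cross term that cancels the kurtosis term, and no kurtosis has to be estimated.

The second modification handles the tails.
The error of $\med(0,\xi_{i1},\xi_{i2})$ as a predictor of $v_i$ is $\med(-v_i,\ep_{i1},\ep_{i2})$.
It is large only if two independent variables are large, whereas one large variable spoils the BLUP.
We therefore define
$$
\muM=c_i'\beh+\med(0,\xih_{i1},\xih_{i2}),\qquad
t_i=\min\big(1,|\xih_i|^2/b^2\big)\,1\{|\xih_i|>\sqrt L\},
$$
and move toward $\muM$ with weight $t_i$.
This resembles the leverage correction of Forster and Warmuth (2002), with the median in place of zero.
Writing $[x]_a$ for the point of $[-a,a]$ nearest to $x$, the proposed predictor is
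\begin{equation}\label{pred}
\muh_i^*=(1-t_i)\muE+t_i\muM+m^{-1}K\big([\xih_{i1}]_{L^2},[\xih_{i2}]_{L^2};\phih\big).
\end{equation}

\begin{thm}\label{thm:two}
Suppose that Assumption {\rm (A)} holds and $n_i\ge2$.
For every $r>2$ and $M\ge1$,
$$
\limsup_{m\to\infty}\ \sup_{P\in\Pc(r,M)}m\big\{\Reg(\muh_i^*,P)-\RN(\phi)\big\}\le0 .
$$
\end{thm}

The two theorems show that the normal law is least favorable to second order.

\begin{cor}
Suppose that Assumption {\rm (A)} holds, $n_i\ge2$, $r>2$, and $M$ is at least the $r$-th absolute moment of $N(0,1)$.
Then
$$
\inf_{\muh}\sup_{P\in\Pc(r,M)}\big\{\MSE(\muh)-R_{1i}(\phi)-\RN(\phi)\big\}=o(m^{-1}).
$$
\end{cor}

For $r<4$, this cannot be achieved by using the other areas to estimate the coefficients of the BLUP more carefully.
The next result follows from the standard rare-outlier argument for heavy-tailed means; see Devroye, Lerasle, Lugosi and Oliveira (2016).

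\begin{prop}\label{prop:affine}
Suppose that Assumption {\rm (A)} holds, $n_i\ge1$, $2<r<4$, and $M$ is sufficiently large.
There is $c>0$ such that, for large $m$, every predictor that is affine in $y_i$, with coefficients depending only on the other areas, satisfies
$\sup_{P\in\Pc(r,M)}\Reg(\muh,P)\ge cm^{-(2-4/r)}$.
\end{prop}

\section{Areas with a Single Observation}\label{sec:one}

\subsection{Lower bound}

When $n_i=1$, a large observation may come from either $v_i$ or $\ep_{i1}$.
If their laws belong to one convolution semigroup, the best predictor is linear however heavy the tails are (see Akyol, Viswanatha and Rose, 2012).
Near such a model, a nonlinear predictor has little to gain.
This leads to the rate
$$
\Delta_m(r,M)=\begin{cases}\min\big(1,\ M^2m^{-(r-2)}\big),&2<r\le3,\\[2pt]
\min\big(1,\ M^{2/(r-2)}m^{-1}\big),&r\ge3.\end{cases}
$$

\begin{thm}\label{thm:lower}
Suppose that Assumption {\rm (A)} holds, $n_i=1$ and $r>2$.
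There are constants $c>0$ and $M_0$ such that, for all large $m$ and all $M\ge M_0$,
$$
\inf_{\muh}\sup_{P\in\Pc(r,M)}\Reg(\muh,P)\ge c\,\Delta_m(r,M).
$$
The bound remains valid if $\be$, $\ga$ and $G$ are known.
\end{thm}

For $r=4$, the constant $M$ is a bound on the kurtoses, and the lower bound is $c\min(1,M/m)$.
Thus a kurtosis penalty is unavoidable for these areas, and the condition $n_i\ge2$ cannot be dropped from Theorem \ref{thm:two}.

\subsection{A predictor attaining the bound}\label{sec:pred1}

For the upper bound, we need other areas that contain a unit like the target.

\medskip\noindent{\bf Assumption (B)}\ \
For some $c>0$ and all large $m$, at least $cm$ areas have $n_k\ge2$ and contain a unit, labeled $j=1$, with $z_{k1}=z_{i1}$.

\medskip
This follows from Assumption (A) in the homoscedastic model.
It also holds for grouped variances and other discrete variance covariates, provided that the category of the target occurs in a positive fraction of the areas, each having $n_k\ge2$.

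The idea is to estimate the shrinkage slope using only areas whose residual is not much larger than that of the target.
Ordinary targets then get a stable slope, and only rare extreme targets get a noisy one.
Each slope is biased, but these biases add nothing to the total risk, apart from a final cutoff near $\sqrt m$.
This is an instance of the ``be the leader'' inequality of online learning (Kalai and Vempala, 2005), with the size of the residual in the role of time.

By H\"older's inequality, $\Pc(r,M)\subset\Pc(3,M^{1/(r-2)})$ for $r>3$, and the two classes have the same $\Delta_m$.
So it suffices to define the predictor for $r\le3$.
Choose disjoint sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of areas other than $i$ with the following properties.
For $l=1,2$, the smallest eigenvalue of $\sum_{k\in\mathcal I_l}X_k'X_k$ is of order $m$, and $\mathcal I_3$ consists of a positive fraction of the areas in Assumption (B).
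Such sets exist for large $m$, by random assignment and Chebyshev's inequality.
Let $\beh_1$ and $\beh_2$ be the ordinary least squares estimators from $\mathcal I_1$ and $\mathcal I_2$.

Put $\ell_0=C_0M^{1/(r-2)}$.
By Markov's inequality, we can choose $C_0\ge1$, independent of $M$, such that
\begin{equation}\label{ell0}
E[\xi_{i1}^2\,1\{|\xi_{i1}|>\ell_0\}]\le\tau^2/2\qquad\text{on }\Pc(r,M).
\end{equation}
If $\ell_0\ge\sqrt m$, we simply take $\muh_i^\dagger=c_i'\beh_2$.
Otherwise, let $\ell_j=2^j\ell_0$, and let $J\ge1$ be the first index with $\ell_J\ge\sqrt m$.
Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[0,1]$ and vanishes on $[2,\infty)$.
With $\chi_j(y)=\chi(y/\ell_j)$, the functions
$$
\pi_0=\chi_0,\qquad \pi_j=\chi_j-\chi_{j-1}\quad(0<j<J),\qquad \pi_J=1-\chi_{J-1}
$$
are nonnegative and sum to one.
For $k\in\mathcal I_3$, put $Y_{kl}=y_{kl}-x_{kl}'\beh_1$, $l=1,2$, and define
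$$
\widehat N_j=\frac1{|\mathcal I_3|}\sum_{k\in\mathcal I_3}\chi_j(Y_{k1})Y_{k1}Y_{k2},\qquad
\widehat Q_j=\frac1{|\mathcal I_3|}\sum_{k\in\mathcal I_3}\chi_j(Y_{k1})Y_{k1}^2,\qquad
\lah^{(j)}=\left[\frac{\widehat N_j}{\max(\widehat Q_j,\underline\tau^2/4)}\right]_2,
$$
where $\underline\tau^2$ is the smallest value of $\tau^2$ on $\Phi$.
The second unit serves as a proxy for the random effect, as in Ignatiadis, Saha, Sun and Muralidharan (2023).
The predictor is
$$
\muh_i^\dagger=c_i'\beh_2+\gh(y_{i1}-x_{i1}'\beh_2),\qquad \gh(y)=y\sum_{j=0}^J\pi_j(y)\lah^{(j)} .
$$

\begin{thm}\label{thm:upper}
Suppose that Assumptions {\rm (A)} and {\rm (B)} hold, $n_i=1$ and $r>2$.
There is a constant $C$ such that, for all large $m$ and all $M\ge1$,
$$
\sup_{P\in\Pc(r,M)}\Reg(\muh_i^\dagger,P)\le C\,\Delta_m(r,M).
$$
\end{thm}

Under these assumptions and for fixed $M\ge M_0$, the minimax regret is therefore of exact order $m^{-\min(1,r-2)}$.
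At $r=3$ it is $m^{-1}$, with no logarithmic factor, while the affine predictors of Proposition \ref{prop:affine} cannot do better than $m^{-2/3}$.

\section{Concluding Remarks}\label{sec:conc}

Under Assumption (A), the kurtosis terms in (\ref{SK}) can be removed when the target area has two observations, and the normal-theory term is then the best uniform bound.
With one observation, a kurtosis penalty is unavoidable.

Theorem \ref{thm:lower} holds for every design satisfying Assumption (A), but we have proved the matching bound only under Assumption (B).
Without (B), Lemma \ref{lem:eblup} still gives the order $m^{-1}$ for $r\ge4$ and fixed $M$.
The case $n_i=1$, $2<r<4$ with a continuous variance covariate is left open.
Also, the tuning in (\ref{pred}) was chosen for the proof, and our bound on the remainder is smaller than $m^{-1}$ only by a logarithmic factor.
We make no claim about performance for moderate $m$.

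\vspace{0.8cm}
\begin{center}{\bf Appendix}\end{center}

Throughout, $m$ is large, and $c$ and $C$ are positive constants that may change from line to line.
They may depend on $r$, $c_i$, $\Phi$, $\Phi_0$ and the bounds in the assumptions.
In A2 and A3 they may also depend on $M$.
All order symbols are uniform over the models considered.
We write $\|X\|_s=(E|X|^s)^{1/s}$, and $\sum_k$ means the sum over $k\ne i$.

\vspace{0.4cm}\noindent
{\bf A1. Proof of Theorem \ref{thm:normal}.}\ \
Let $\theta=(\be',\phi')'$ and $I(\theta)=\diag(I_\be,I_\phi)$.
Under normality, $\mut_i$ is the conditional mean of $\mu_i$ given all the data, so $\Reg(\muh,P)=E_\theta(\muh-\mut_i)^2$.
The gradient $h_\theta(y_i)=\partial\mut_i/\partial\theta=(d_i',\xi_i'\Lambda_i)'$ satisfies $E_\theta[h_\theta'I(\theta)^{-1}h_\theta]=\RN(\phi)$.

Fix $\theta_0\in\mathcal O$.
Take a smooth prior density $\varpi$ with finite Fisher information, supported in a ball in $\mathcal O$ with center $\theta_0$ and radius $\epsilon$.
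We may assume that the Bayes risk of $\muh$ is finite.
Put
$$
h^*=mI(\theta_0)^{-1}h_{\theta_0}(y_i),\qquad S=\partial\log\{\varpi(\theta)p_\theta(y)\}/\partial\theta,
$$
where $p_\theta$ is the density of the data.
Under the joint law of $(\theta,y)$, integration by parts in $\theta$ gives $E[(\muh-\mut_i)S'h^*]=E[h_\theta'h^*]$.
Expanding $E(\muh-\mut_i-S'h^*/m)^2\ge0$, we get
$$
mE(\muh-\mut_i)^2\ge2E[h_\theta'h^*]-m^{-1}E(S'h^*)^2 .
$$
Given $(\theta,y_i)$, the score of the other areas has mean zero and covariance $I(\theta)$.
Hence $E(S'h^*)^2=E[h^{*\prime}I(\theta)h^*]+O(1)$ for fixed $\epsilon$.
By smoothness in $\theta$, each of $E[h_\theta'h^*]$, $m^{-1}E[h^{*\prime}I(\theta)h^*]$ and $mE[\RN(\phi)]$ equals $m\RN(\phi_0)+O(\epsilon)$, uniformly in $m$.
So the prior mean of $m(\Reg-\RN)$ has lower limit at least $-C\epsilon$.
Letting $\epsilon\to0$ finishes the proof.

\vspace{0.4cm}\noindent
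{\bf A2. Risk of the EBLUP $\muE$.}\ \
A bound on one moment implies a bound on the lower ones, so in A2 and A3 we assume $2<r\le3$.
Let $Z_k=\max_{0\le j\le n_k}|\ze_{kj}|$, so that $|\xi_k|\le CZ_k$.
Define
$$
\ka_v^L=\int_{|x|\le L}x^4dF,\qquad \ka_\ep^L=\int_{|x|\le L}x^4dG,\qquad
\Theta=\int_{|x|>L}x^2\min(1,x^2/b^2)\,d(F+G).
$$
The quantity $\Theta$ may be much larger than $m^{-1}$.
Since $\min(1,x^2)\le|x|^{r-2}$ and $Z_k$ is one of the $|\ze_{kj}|$, we have
\begin{equation}\label{Theta}
\Theta\le2Mb^{2-r},\qquad E[Z_k^2\min(1,Z_k^2/b^2)1\{Z_k>L\}]\le C\Theta .
\end{equation}
Let $E_{\rm N}$ denote expectation under $F=G=N(0,1)$.

\begin{lem}\label{lem:quartic}
Let $f$ be a homogeneous quartic polynomial in $\ze_{k0},\ldots,\ze_{kn_k}$ with bounded coefficients, and let $f_j$ be the coefficient of $\ze_{kj}^4$.
Then
$$
E[f\,1\{Z_k\le L\}]=E_{\rm N}[f]+f_0(\ka_v^L-3)+\sum_{j\ge1}f_j(\ka_\ep^L-3)+O(L^{2-r}).
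$$
\end{lem}

\begin{proof}
For a monomial, the left side is a product of truncated moments $e_a=E[\ze^a1\{|\ze|\le L\}]$.
These satisfy $e_0=1+O(L^{-r})$, $e_1=O(L^{1-r})$, $e_2=1+O(L^{2-r})$, $|e_3|\le L$ and $e_4\le L^2$.
So, up to $O(L^{2-r})$, a fourth power contributes $e_4$, a product of two different squares contributes one, and any other monomial contributes zero.
The corresponding normal values are three, one and zero.
\end{proof}

\begin{lem}\label{lem:eblup}
Under Assumption {\rm (A)}, for any $n_i\ge1$, we have $\|\beh-\be\|_r\le Cm^{-1/2}$, $\|\phih-\phi\|_2\le Cm^{-c}$ and
$$
\Reg(\muE,P)=\RN+m^{-1}\{\alpha_v(\ka_v^L-3)+\alpha_\ep(\ka_\ep^L-3)\}+o(m^{-1})+O(b^2\Theta/m+\Theta^2).
$$
\end{lem}

\begin{proof}
We use two standard bounds.
For independent centered variables $V_k$ and $s\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|m^{-1}\sum_kV_k\|_s\le Cm^{-1/2}\max_k\|V_k\|_s$.
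For a smooth random function $V$ on the box $\Phi$, the fundamental theorem of calculus in each coordinate and Minkowski's inequality give
$$
\Big\|\sup_{\phi^*\in\Phi}|V(\phi^*)|\Big\|_s\le C\max_{|\nu|\le q+1}\sup_{\phi^*\in\Phi}\|\partial^\nu V(\phi^*)\|_s .
$$

{\it Step 1: the noise in the criterion.}
Let $S_k^0=T(\xi_k)T(\xi_k)'$.
Since $T(\xi_k)=\xi_k$ when $Z_k\le L$, we can write $S_k-\Si_k(\phi)=D_{1k}+D_{2k}+D_{3k}$, where
\begin{align*}
D_{1k}&=\xi_k\xi_k'1\{Z_k\le L\}-E[\xi_k\xi_k'1\{Z_k\le L\}],\\
D_{2k}&=S_k^01\{Z_k>L\}-E[\xi_k\xi_k'1\{Z_k>L\}],\qquad D_{3k}=S_k-S_k^0 .
\end{align*}
For $l=1,2,3$, put
$$
B_l(\phi^*)=\frac1{2m}\sum_k\tr\{\Si_k(\phi^*)^{-1}D_{lk}\},\qquad W_l=\max_{|\nu|\le2}\sup_\Phi|\partial^\nu B_l|.
$$
The entries of $D_{1k}$ are centered and bounded by $CL^2$.
By (\ref{Theta}), those of $D_{2k}$ have variance at most $E[\min(|\xi_k|,b)^41\{Z_k>L\}]\le Cb^2\Theta$.
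Their means are bounded in absolute value by $E[|\xi_k|^21\{|\xi_k|>b\}]\le C\Theta$.
Therefore
\begin{equation}\label{W12}
\|W_1\|_3\le CL^2m^{-1/2},\qquad E[W_2^2]\le C(b^2\Theta/m+\Theta^2).
\end{equation}

With $\bar\de=\bar\be-\be$, we have
$$
D_{3k}=-\xi_k\bar\de'X_k'-X_k\bar\de\xi_k'+O\big(|\bar\de|^2+|\bar\de||\xi_k|1\{|\xi_k|>b/2\}\big).
$$
Indeed, if $|\xi_k|$ and $|X_k\bar\de|$ are both at most $b/2$, no truncation occurs.
If $|\xi_k|\le b/2<|X_k\bar\de|$, every term is $O(|\bar\de|^2)$.
If $|\xi_k|>b/2$, we use that $T$ is $1$-Lipschitz with $T(0)=0$.
It follows that $W_3\le CH^2$, where
$$
H=|\bar\de|+\frac1m\sum_k|\xi_k|1\{|\xi_k|>b/2\}+\max_{|\nu|\le2}\sup_{\phi^*\in\Phi}\Big|\frac1m\sum_kX_k'\,\partial^\nu\{\Si_k(\phi^*)^{-1}\}\,\xi_k\Big| .
$$
The middle term has mean $O(b^{1-r})=o(m^{-1/2})$, so the two standard bounds give $\|H\|_r\le Cm^{-1/2}$.
For $\overline W_3=\min(1,W_3)$, we obtain
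\begin{equation}\label{W3}
E[\overline W_3^{\,2}]\le CE[\min(1,H^4)]\le CE[H^r]\le Cm^{-r/2}.
\end{equation}

{\it Step 2: expansion of $\phih$.}
Up to a constant, the criterion (\ref{crit}) at $\phi^*$ equals $\mathcal K(\phi^*)+\sum_lB_l(\phi^*)$.
Here $\mathcal K(\phi^*)$ is $m^{-1}$ times the sum of the Kullback--Leibler divergences of $N(0,\Si_k(\phi))$ relative to $N(0,\Si_k(\phi^*))$.
By Assumption (A), $\mathcal K(\phi^*)\ge c|\phi^*-\phi|^2$.
Moreover, $\mathcal K$ and its gradient vanish at $\phi$, its Hessian there is $I_\phi/m$, and its third derivatives are bounded.

Let $W=W_1+W_2+W_3$.
Comparing the criterion at $\phih$ and $\phi$ gives $|\phih-\phi|\le C\min(1,W)$.
By (\ref{Theta})--(\ref{W3}), this proves $\|\phih-\phi\|_2\le Cm^{-c}$.
If $W$ is below a small constant, $\phih$ is interior, and the first-order condition yields
$$
\phih-\phi=U_1+U_2+O(W_3+W^2),\qquad U_l=-mI_\phi^{-1}\nabla B_l(\phi)=O(W_l).
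$$
For larger $W$, this relation holds trivially.

Put $U=U_1+U_2$, $W_0=W_1+W_2$ and $\lah_i=\la_i(\phih)$.
Then
$$
|\lah_i-\la_i-\Lambda_iU|\le C\{\overline W_3+\min(W_0,W_0^2)\}.
$$
This follows from the expansion when $W_0\le1$ and $W_3\le1$.
Otherwise it follows because the left side is at most $C(1+W_0)$.
Using $\min(W_0^2,W_0^3)\le8W_1^3+4W_2^2$, we get
$$
\big|(\lah_i-\la_i)'\Si_i(\lah_i-\la_i)-U'A_iU\big|\le C\big(W_1^3+W_1\overline W_3+\overline W_3^{\,2}+W_2^2\big).
$$
By (\ref{W12}), (\ref{W3}) and $r>2$, the first three terms on the right have expectation $o(m^{-1})$.

{\it Step 3: the leading quadratic form.}
The vectors $U_1$ and $U_2-E[U_2]$ are the centered sums of $\psi_k(\xi_k)1\{Z_k\le L\}$ and of $\psi_k(T(\xi_k))1\{Z_k>L\}$, respectively.
For each $k$, these two terms have disjoint supports, and their means are $O(m^{-1})$ and $O(m^{-1}L^{2-r})$.
Thus $E[U_1'A_iU_2]=o(m^{-1})$, while $E[U_2'A_iU_2]\le CE[W_2^2]$.

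Apply Lemma \ref{lem:quartic} to $m^2\psi_k(\xi_k)'A_i\psi_k(\xi_k)$, in which $\ze_{kj}^4$ has coefficient $m^2\psi_k(a_{kj})'A_i\psi_k(a_{kj})$.
We also have $E[\psi_k(\xi_k)1\{Z_k\le L\}]=E_{\rm N}[\psi_k(\xi_k)]+o(m^{-1})$.
Under normality, the covariance matrices of the $\psi_k(\xi_k)$ sum to $I_\phi^{-1}$.
Hence
$$
E[U_1'A_iU_1]=\tr(A_iI_\phi^{-1})+m^{-1}\{\alpha_v(\ka_v^L-3)+\alpha_\ep(\ka_\ep^L-3)\}+o(m^{-1}).
$$

{\it Step 4: the regression coefficients.}
Let $\de(\phi^*)=I_\be(\phi^*)^{-1}\sum_kX_k'\Si_k(\phi^*)^{-1}\xi_k$, so that $\beh-\be=\de(\phih)$.
This function and its gradient are bounded on $\Phi$ by $CH$.
Thus $\|\beh-\be\|_r\le Cm^{-1/2}$ and
$$
d_i(\phih)'(\beh-\be)=d_i'\de(\phi)+O(H|\phih-\phi|).
$$
Since $\phih-\phi$ is bounded and tends to zero in mean square, H\"older's inequality gives $E[H^2|\phih-\phi|^2]=o(m^{-1})$.
So the left side has second moment $d_i'I_\be^{-1}d_i+o(m^{-1})$.
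Finally,
\begin{equation}\label{decomp}
\muE-\mu_i=w_i+(\lah_i-\la_i)'\xi_i+d_i(\phih)'(\beh-\be).
\end{equation}
The three terms are orthogonal, because $(\beh,\phih)$ is independent of area $i$.
Adding their second moments proves the lemma.
\end{proof}

\noindent
{\bf A3. Proof of Theorem \ref{thm:two}.}\ \
The last error term in Lemma \ref{lem:eblup} is $o(\Theta)$.
We show that the median gains a fixed multiple of $\Theta$, and that the cubic term removes the truncated kurtoses.
Write $\de=\beh-\be$ and $\muh_i^\circ=(1-t_i)\muE+t_i\muM$.
By convexity,
\begin{equation}\label{convex}
\MSE(\muh_i^\circ)\le\MSE(\muE)-E[t_i(\muE-\mu_i)^2]+E[t_i(\muM-\mu_i)^2].
\end{equation}

{\it Step 1: the gain from the median.}
Fix $j\in\{0,1\}$.
Consider the event that $|\de|\le1$ and $|\ze_{il}|\le(2n_i)^{1/2}$ for all $l\ne j$.
It is independent of $\ze_{ij}$ and has probability at least $1/4$.
We have
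$$
\muE-\mu_i=-\tau\eta_i(\phih)^{-1}\ze_{i0}+\sum_{l\ge1}\lah_{il}\si_{il}\ze_{il}+d_i(\phih)'\de .
$$
Since $\phih\in\Phi$, the absolute values of the coefficients of the $\ze$'s are bounded above and away from zero.
On the event above, $|\ze_{ij}|>L$ therefore implies $|\muE-\mu_i|\ge c|\ze_{ij}|$ and $|\xih_i|\ge c|\ze_{ij}|>\sqrt L$.
In that case $t_i(\muE-\mu_i)^2\ge c\ze_{ij}^2\min(1,\ze_{ij}^2/b^2)$.
Taking expectations and averaging over $j=0,1$ gives
\begin{equation}\label{gain}
E[t_i(\muE-\mu_i)^2]\ge c\,\Theta .
\end{equation}

{\it Step 2: the cost of the median.}
Let $\widetilde Z_i$ be the second largest of $|\ze_{i0}|,\ldots,|\ze_{in_i}|$.
The absolute value of the median of three numbers is at most the second largest of their absolute values.
So $|\muM-\mu_i|\le C(\widetilde Z_i+|\de|)$.
Also,
$$
t_i\le Cb^{-2}Z_i^21\{Z_i>c\sqrt L\}+1\{|\de|>1\}.
$$
By independence of the $\ze$'s,
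$$
E\big[Z_i^2(1+\widetilde Z_i^2)1\{Z_i>c\sqrt L\}\big]\le\sum_{j\ne l}E\big[\ze_{ij}^21\{|\ze_{ij}|>c\sqrt L\}\big]E[1+\ze_{il}^2]\le CL^{1-r/2}.
$$
Since $\de$ is independent of area $i$ and $b^{-2}=m^{-1}\log L$, it follows that
\begin{equation}\label{cost}
E[t_i(\muM-\mu_i)^2]\le Cb^{-2}L^{1-r/2}+CE|\de|^r=o(m^{-1}).
\end{equation}

{\it Step 3: the cubic term.}
Let $\widehat K$ be the value of $K$ in (\ref{pred}), and let $K_0=K([\xi_{i1}]_{L^2},[\xi_{i2}]_{L^2};\phi)$.
Then $|\widehat K|\le CL^6$ and $|\widehat K-K_0|\le CL^6(|\de|+|\phih-\phi|)$.
Moreover, $t_i\le|\xih_i|/b$ gives $t_i|\muM-\muE|\le C|\xih_i|^2/b$.
Together with (\ref{decomp}) and Lemma \ref{lem:eblup}, this shows $E|\muh_i^\circ-\mu_i-w_i|\le Cm^{-c}$.
Since $L=\log m$, we conclude that
\begin{equation}\label{cubic1}
\MSE(\muh_i^*)=\MSE(\muh_i^\circ)+2m^{-1}E[w_iK_0]+o(m^{-1}).
\end{equation}

On $\{Z_i\le L\}$ the clipping is inactive, so $2w_iK_0$ agrees with the quartic polynomial $2w_iK(\xi_{i1},\xi_{i2};\phi)$.
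By (\ref{w}), its coefficients of $\ze_{i0}^4$ and $\ze_{i1}^4$ are $-\alpha_v$ and $-\alpha_\ep$, and it contains no other fourth power.
Its normal expectation is zero, because $w_i$ is then independent of $\xi_i$.
On $\{Z_i>L\}$, we have
$$
|w_iK_0|\le CZ_i\min(Z_i,L^2)^3\le CZ_i^2\min(Z_i^2,b^2).
$$
Hence Lemma \ref{lem:quartic} and (\ref{Theta}) yield
\begin{equation}\label{cubic2}
2E[w_iK_0]=-\alpha_v(\ka_v^L-3)-\alpha_\ep(\ka_\ep^L-3)+o(1)+O(b^2\Theta).
\end{equation}

Combining Lemma \ref{lem:eblup} with (\ref{convex})--(\ref{cubic2}), we obtain
$$
\Reg(\muh_i^*,P)\le\RN+o(m^{-1})-\Theta\{c-C(b^2/m+\Theta)\}.
$$
Both $b^2/m$ and $\Theta$ tend to zero uniformly, so the expression in braces is eventually positive.
This proves the theorem.

\vspace{0.4cm}\noindent
{\bf A4. Proof of Theorem \ref{thm:lower}.}\ \
{\it Step 1: two models.}
Fix $\be=0$ and an interior point $\phi_0=(\ga_0',\tau_0^2)'$ of $\Phi_0$, and write $\si_0^2=\si^2(z_{i1}'\ga_0)$.
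Let $1\le\ell\le\sqrt m$, $0<\rho\le1/2$ and $0<\epsilon\le1/2$.
Let $\mathcal X(t)$ be the sum of a Brownian motion with variance $(1-\rho)t$ and an independent compound Poisson process with rate $\rho/\ell^2$ and equally likely jumps $\pm\ell$.
Then ${\rm Var}\{\mathcal X(t)\}=t$.
In the model $P_0$, each $v_k$ has the law of $\mathcal X(\tau_0^2)$, and $G$ is the law of $\mathcal X(\si_0^2)/\si_0$.

Let $\nu_k$ be the number of jumps in $v_k$, which is Poisson with mean $\omega=\tau_0^2\rho/\ell^2$.
Put $h_k=1\{\nu_k\ge1\}-P_0(\nu_k\ge1)$.
Since $E_0[v_k^2\mid\nu_k]=(1-\rho)\tau_0^2+\ell^2\nu_k$, we have
$$
|h_k|\le1,\qquad E_0[h_k]=0,\qquad E_0[h_k^2]\le\omega,\qquad E_0[v_k^2h_k]=\rho\tau_0^2e^{-\omega}.
$$
For $s=\pm1$, define $P_s$ by giving each $(v_k,\nu_k)$ the density $1+s\epsilon h_k$ relative to $P_0$, leaving the errors unchanged.
Under $P_s$, the random effects are symmetric with variance
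\begin{equation}\label{taus}
\tau_s^2=\tau_0^2(1+s\epsilon\rho e^{-\omega}).
\end{equation}
So $\phi_s=(\ga_0',\tau_s^2)'$ lies in $\Phi_0$ whenever $\rho\le\rho_0$, for a small constant $\rho_0\le1/2$.

The $r$-th moment of a Poisson variable with bounded mean is at most a constant times that mean.
Hence the standardized laws under $P_s$ have $r$-th absolute moments at most $C_1(1+\rho\ell^{r-2})$, for some $C_1\ge1$.
With $M_0=2C_1$, both models belong to $\Pc(r,M)$ for $M\ge M_0$ if we choose
\begin{equation}\label{rho}
\rho=\min(\rho_0,\ M\ell^{2-r}/M_0).
\end{equation}

{\it Step 2: information in the other areas.}
Give $s$ the uniform prior.
Let $D$ denote the data of the areas $k\ne i$, with densities $p_\pm$, and put $\bar s=E[s\mid D]$.
The squared Hellinger distance is subadditive over independent components and decreases under measurable maps.
Using $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, we get
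\begin{equation}\label{info}
E[\bar s^2]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2m\epsilon^2\omega\le Cm\epsilon^2\rho/\ell^2 .
\end{equation}

{\it Step 3: the Bayes regret.}
Let $\la_0=\tau_0^2/(\tau_0^2+\si_0^2)$ and $w=\la_0y_i-v_i$.
Under $P_0$, the characteristic functions of $v_i$ and $\ep_{i1}$ are $\exp(\tau_0^2\Psi)$ and $\exp(\si_0^2\Psi)$ for the same function $\Psi$.
Differentiation shows that $E_0[w\exp({\rm i}ty_i)]=0$ for all $t$, that is, $E_0[w\mid y_i]=0$.

In the Bayes model, the variables of area $i$ have marginal law $P_0$, so $E[w^2]=R_{1i}(\phi_0)$.
Given $D$, they have density $1+\bar s\epsilon h_i$ relative to $P_0$.
Thus
$$
E[w\mid y_i,D]=\frac{\bar s\epsilon E_0[wh_i\mid y_i]}{1+\bar s\epsilon E_0[h_i\mid y_i]} .
$$
The denominator is the conditional density of $y_i$ relative to $P_0$, and it is at least $1/2$.
Also, $E_0[w^2h_i^2]\le CE_0[(1+\ell^2\nu_i)h_i^2]\le C\rho$.
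By (\ref{info}), the Bayes risk is therefore
$$
E[w^2]-E\big[(E[w\mid y_i,D])^2\big]\ge R_{1i}(\phi_0)-2\epsilon^2E[\bar s^2]E_0[w^2h_i^2]\ge R_{1i}(\phi_0)-Cm\epsilon^4\rho^2/\ell^2 .
$$

On the other hand, $R_{1i}=\tau^2\si_0^2/(\tau^2+\si_0^2)$ is strongly concave in $\tau^2$ on bounded intervals.
By (\ref{taus}), the average of $R_{1i}(\phi_+)$ and $R_{1i}(\phi_-)$ is at most $R_{1i}(\phi_0)-c\epsilon^2\rho^2$.
So every predictor satisfies
$$
\max_{s=\pm1}\Reg(\muh,P_s)\ge\epsilon^2\rho^2(c-Cm\epsilon^2/\ell^2).
$$
Taking $\epsilon^2$ to be a small constant times $\ell^2/m$ gives the lower bound $c\rho^2\ell^2/m$.
Choose $\ell=\sqrt m$ if $r\le3$, and $\ell=\min(\sqrt m,M^{1/(r-2)})$ if $r>3$.
By (\ref{rho}), the bound is at least $c\Delta_m(r,M)$ in both cases.
The two models share $\be$, $\ga$ and $G$, which proves the last assertion.

\vspace{0.4cm}\noindent
{\bf A5. Proof of Proposition \ref{prop:affine}.}\ \
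Steps 1 and 2 of A4 do not use $n_i=1$.
Apply them with $M=M_0$ and $\ell=m^{1/r}$, so that $\rho=m^{2/r-1}$ and $m\rho/\ell^2=1$.
By (\ref{info}), a small constant $\epsilon$ gives $E[\bar s^2]\le1/2$.

By orthogonality, the predictor $u_0(D)+u(D)'y_i$ has regret at least $cE_s|u(D)-\la_i(\phi_s)|^2$ under $P_s$.
Conditioning on $D$, the average of this bound over $s$ is at least
$$
c\,|\la_i(\phi_+)-\la_i(\phi_-)|^2E[1-\bar s^2]/4 .
$$
The derivative of $\sum_j\la_{ij}=1-\eta_i^{-1}$ in $\tau^2$ is bounded away from zero.
By (\ref{taus}), the average regret is thus at least $c\rho^2=cm^{-(2-4/r)}$.

\vspace{0.4cm}\noindent
{\bf A6. Proof of Theorem \ref{thm:upper}.}\ \
As noted in Section \ref{sec:pred1}, we may assume $2<r\le3$.
If $\ell_0\ge\sqrt m$, then $\Delta_m\ge c$, and the predictor $c_i'\beh_2$ has bounded MSE.
So assume $\ell_0<\sqrt m$, in which case $\Delta_m=M^2m^{2-r}\ge m^{-1}$.
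Write $Y=\xi_{i1}$, $v=v_i$, $\la=\la_{i1}$ and $Z=|v|+|\ep_{i1}|$.
Then $E[Z^2]\le C$ and $E[Z^r]\le CM$.

{\it Step 1: the population predictor.}
Define
$$
N_j=E[\chi_j(Y)Yv],\qquad Q_j=E[\chi_j(Y)Y^2],\qquad \la^{(j)}=N_j/Q_j,\qquad g(y)=y\sum_{j=0}^J\pi_j(y)\la^{(j)} .
$$
By (\ref{ell0}), $Q_j\ge\tau^2/2$, and the Cauchy--Schwarz inequality gives $|\la^{(j)}|\le\sqrt2$.
Let $f_j(u)=E[\pi_j(Y)(uY-v)^2]$.
For $j<J$, the sum $f_0(u)+\cdots+f_j(u)=E[\chi_j(Y)(uY-v)^2]$ is minimized at $u=\la^{(j)}$.
Induction on $j$ therefore shows that
$$
\sum_{l=0}^jf_l(\la^{(l)})\le\sum_{l=0}^jf_l(\la^{(j)}),\qquad j=0,\ldots,J .
$$
Using Jensen's inequality and then the case $j=J$, we get
$$
E(g(Y)-v)^2\le\sum_{j=0}^Jf_j(\la^{(j)})\le E(\la^{(J)}Y-v)^2=R_{1i}+(\la^{(J)}-\la)^2E[Y^2].
$$
Since $E[Y(v-\la Y)]=0$,
$$
Q_J|\la^{(J)}-\la|=\big|E[\{1-\chi_J(Y)\}Y(v-\la Y)]\big|\le E[Z^21\{Z>\sqrt m\}]\le CMm^{1-r/2}.
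$$
Hence $E(g(Y)-v)^2\le R_{1i}+C\Delta_m$.

{\it Step 2: estimation of the slopes.}
We claim that
\begin{equation}\label{slope}
\big|E[\lah^{(j)}-\la^{(j)}]\big|+E(\lah^{(j)}-\la^{(j)})^2\le CM\ell_j^{4-r}/m .
\end{equation}
Let $e_j=(\widehat N_j-N_j,\widehat Q_j-Q_j)'$ and $\de_l=\beh_l-\be$.
Then $E[\de_l]=0$ and $E|\de_l|^2\le C/m$.
For $k\in\mathcal I_3$, Assumption (B) shows that $(\xi_{k1},v_k)$ has the law of $(Y,v)$, and $\ep_{k2}$ is independent of this pair.

The first two derivatives of $y\chi_j(y)$ and the second derivative of $y^2\chi_j(y)$ are bounded uniformly in $j$.
Taylor's formula gives $E[e_j\mid\de_1]=\Gamma_j\de_1+O(|\de_1|^2)$ for a bounded nonrandom matrix $\Gamma_j$.
In particular, $|E[e_j]|\le C/m$.

Given $\de_1$ with $|\de_1|\le1$, the summands of $\widehat N_j$ and $\widehat Q_j$ are independent over $k$.
They are bounded by $C(1+Z_k)\min(1+Z_k,\ell_j)$, where $Z_k=\max_l|\ze_{kl}|$, so their second moments are at most $CM\ell_j^{4-r}$.
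In this case,
$$
E[|e_j|^2\mid\de_1]\le C|\de_1|^2+CM\ell_j^{4-r}/m .
$$
If $|\de_1|>1$, then $E[|e_j|\mid\de_1]\le C|\de_1|^2$.
Since $M\ell_j^{4-r}\ge1$, the two cases give $E[\min(|e_j|,|e_j|^2)]\le CM\ell_j^{4-r}/m$.

The map that defines $\lah^{(j)}$ is bounded, and it equals the smooth ratio on a ball of fixed radius around $(N_j,Q_j)$.
So both $(\lah^{(j)}-\la^{(j)})^2$ and the error of the linear approximation of $\lah^{(j)}$ in $e_j$ are at most $C\min(|e_j|,|e_j|^2)$.
This proves (\ref{slope}).

{\it Step 3: summation over the scales.}
The estimated slopes are independent of $(Y,v)$, and $|g(Y)-v|\le CZ$.
Expand $(\gh(Y)-v)^2$ around $g(Y)$.
Apply the bias bound in (\ref{slope}) to the cross term, and apply Jensen's inequality and the mean square bound to the square.
This gives
$$
E(\gh(Y)-v)^2-E(g(Y)-v)^2\le\frac{CM}mE\Big[Z^2\sum_{j=0}^J\pi_j(Y)\ell_j^{4-r}\Big].
$$
Since $\ell_j\le2\sqrt m$ and $4-r=(r-2)+2(3-r)$, we have $\ell_j^{4-r}\le Cm^{3-r}\ell_j^{r-2}$.
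If $j\ge1$ and $\pi_j(Y)\ne0$, then $\ell_j\le2|Y|\le2Z$.
The right side is therefore at most
$$
CMm^{2-r}\big(\ell_0^{r-2}E[Z^2]+E[Z^r]\big)\le CM^2m^{2-r}=C\Delta_m .
$$

{\it Step 4: the regression coefficients.}
The function $\sum_j\pi_j(y)\lah^{(j)}$ is bounded by $2$ and is constant on $[-1,1]$.
Its first and second derivatives are $O(|y|^{-1})$ and $O(y^{-2})$, because at each $y$ at most one $\chi_j$ has a nonzero derivative.
Hence the first two derivatives of $\gh$ are bounded by a constant.

Write $\muh_i^\dagger-\mu_i=\gh(Y)-v+R$.
Then $|R|\le C|\de_2|$ and $R=V'\de_2+O(|\de_2|^2)$, where $V$ is a bounded function of $(\gh,Y)$.
The vector $\de_2$ is centered and independent of $(\gh,Y,v)$, so
$$
\MSE(\muh_i^\dagger)=E(\gh(Y)-v)^2+O(m^{-1}).
$$
Together with Steps 1 and 3, this proves the theorem.

\begin{thebibliography}{99}

\bibitem{AVR} Akyol, E., Viswanatha, K. and Rose, K. (2012). On conditions for linearity of optimal estimation. {\it IEEE Trans. Inform. Theory}, 58, 3497--3508.

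\bibitem{BHF} Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.

\bibitem{BW} Bonhomme, S. and Weidner, M. (2022). Posterior average effects. {\it J. Bus. Econom. Statist.}, 40. arXiv:1906.06360.

\bibitem{CLR} Chen, S., Lahiri, P. and Rao, J. N. K. (2024). Mean squared prediction error estimators of EBLUP of a small area mean under a semi-parametric Fay-Herriot model. arXiv:2409.16409.

\bibitem{DJR} Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.}, 32, 818--840.

\bibitem{DL} Datta, G. S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\it Statist. Sinica}, 10, 613--627.

\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.}, 44, 2695--2725.

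\bibitem{FW} Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. {\it J. Comput. System Sci.}, 64, 76--102.

\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli}, 1, 59--79.

\bibitem{HM} Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. {\it Ann. Statist.}, 34, 1733--1750.

\bibitem{ISSM} Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\it J. Amer. Statist. Assoc.}, 118. arXiv:1911.05970.

\bibitem{KV} Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. {\it J. Comput. System Sci.}, 71, 291--307.

\bibitem{LR} Lahiri, P. and Rao, J. N. K. (1995). Robust estimation of mean squared error of small area estimators. {\it J. Amer. Statist. Assoc.}, 90, 758--766.

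\bibitem{MR} Malinovsky, Y. and Rinott, Y. (2010). Prediction of ordered random effects in a simple small area model. {\it Statist. Sinica}, 20. arXiv:0909.4551.

\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem{PR} Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, 85, 163--171.

\bibitem{RM} Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd edition. Wiley.

\bibitem{RR} Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

\bibitem{SR} Sinha, S. K. and Rao, J. N. K. (2009). Robust small area estimation. {\it Canad. J. Statist.}, 37, 381--399.

\bibitem{SK17} Sugasawa, S. and Kubokawa, T. (2017). Heteroscedastic nested error regression models with variance functions. {\it Statist. Sinica}, 27, 1101--1123. arXiv:1505.07369.

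\end{thebibliography}

\end{document}
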